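# The price of Good-Turing estimators in sequential species discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a Gibbs-type prior with discount $\sigma\in(0,1)$, Good-Turing and Bayesian nonparametric estimators of discovery probabilities agree to first order. We ask how much is lost by using the former to decide when to stop sampling. Each new species is worth one and each observation costs $c$. The Good-Turing rule takes at least $1/c$ observations, and then stops once its estimate falls to $c$.

Under a two parameter Poisson-Dirichlet prior with $\sigma\in(0,1)$, we show that the expected gain of this rule falls short of the optimum by an amount that converges to exactly half a species as $c\to0$, although both gains diverge. We also determine the asymptotic shortfall for every Gibbs-type prior with $\sigma\in(0,1)$ whose diversity is positive and has finite moments. It tends to $1/2$ if the diversity has a density and to $1/(2-2\sigma)$ if the diversity is discrete, and in general it need not converge. A smaller explicit limit is obtained when the Poisson-Dirichlet parameters have independent compactly supported priors, with a positive continuous density for $\sigma$. In all these cases, thresholding the Bayesian nonparametric estimator is optimal up to $o(1)$. The results extend to the discovery of rare species.

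KEYWORDS: Bayesian nonparametrics; bounded regret; discovery probability; Gibbs-type prior; Good-Turing estimator; MMSE dimension; optimal stopping; two parameter Poisson-Dirichlet prior.

## 1 Introduction

Consider an experimenter who samples from a population of infinitely many species with unknown proportions $(p_i)$. After $n$ observations, let $N_{i,n}$ be the frequency of species $i$, let $K_n$ be the number of distinct species seen, and let $M_{l,n}$ be the number seen exactly $l$ times. The probability that the next observation belongs to a species seen $l$ times is the $(0;l)$-discovery

$$D_n(l)=\sum_i p_i\,\mathbb 1\{N_{i,n}=l\}.$$

A main reason for estimating it, for instance in the sequencing of cDNA libraries, is to decide whether further sampling is worth its cost.

The estimator of Good (1953) is $(l+1)M_{l+1,n}/n$. Lijoi et al. (2007) and Favaro et al. (2012) instead put a Gibbs-type prior on $(p_i)$ and computed the posterior mean of $D_n(l)$. Favaro et al. (2016) connected the two approaches. They showed that, under any Gibbs-type prior with discount $\sigma\in(0,1)$, the two estimators are equivalent for large $n$, and they anticipated that the remaining features of the prior would appear at higher order. Their result raises a practical question. If the prior is correct, how many species does one lose by ignoring it and acting on the Good-Turing estimator?

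We answer this question in the stopping problem of Rasmussen and Starr (1979), where a rule $\tau$ has expected gain $\mathbb E[K_\tau-c\tau]$. Let $\check\tau$ be the first $n\ge1/c$ with $M_{1,n}/n\le c$. We call

$$\mathcal P_c=\sup_\tau\mathbb E[K_\tau-c\tau]-\mathbb E[K_{\check\tau}-c\check\tau]$$

the price of the Good-Turing estimator. The supremum is over all stopping rules with finite mean, and these may use the prior. It grows at least like $c^{-\sigma/(1-\sigma)}$ as $c\to0$, so a first order equivalence cannot tell whether the price is bounded. We prove that, under the two parameter Poisson-Dirichlet prior $\mathrm{PD}(\sigma,\theta)$ with $\sigma\in(0,1)$ and $\theta>-\sigma$,

$$\mathcal P_c\longrightarrow\tfrac12 .$$

More generally, take any Gibbs-type prior with $\sigma\in(0,1)$ whose diversity $S=\lim K_n/n^\sigma$ is positive and has finite moments. We show that

$$\mathcal P_c=\frac12+\frac{\sigma}{2(1-\sigma)}(1-\delta_c)+o(1),$$

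where $\delta_c\in[0,1]$ is the minimum mean squared error for recovering a large multiple of $S^{1/(2-2\sigma)}$ in standard Gaussian noise. The limit of $\delta_c$, when it exists, is the MMSE dimension of Wu and Verdú (2011). Thus, once $\sigma$ is given, the prior affects the price only through the dimension of its diversity. We also treat $\mathrm{PD}(\sigma,\theta)$ with unknown parameters. Under the conditions on the hyperprior in Theorem 2, the price converges to the prior mean of $\frac12\{1-\sin(\pi\sigma)/(\pi(1-\sigma))\}$.

Rasmussen and Starr (1979) found the optimal rule for known proportions and proposed substituting the Good-Turing estimate in it. Christen and Nakamura (2003) studied Bayesian stopping for species accumulation, and Ayed et al. (2019) and Colombi et al. (2026) gave stopping rules for related problems. For the allocation of $n$ draws among several populations, Bubeck et al. (2013) proved a distribution-free regret bound of order $\sqrt{n\log n}$, and Battiston et al. (2018) proposed a Bayesian nonparametric strategy. We know of no published result that determines the gap between a Good-Turing rule and the Bayes optimal stopping rule.

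Higher order expansions of Gibbs-type estimators were obtained by Arbel et al. (2017) and Arbel and Favaro (2021) when $S$ has a smooth density, whereas we allow singular laws. Our general plan, a quadratic expansion of the regret combined with uniform integrability, is classical in sequential estimation (Starr and Woodroofe, 1969; Woodroofe, 1977).

Section 2 reviews Gibbs-type priors and states the stopping problem, in a form that includes rare species. Section 3 reduces regrets to estimation errors. Section 4 contains the main theorems, and Section 5 evaluates the constants for five cDNA libraries.

## 2 Gibbs-type priors and stopping rules for discovery

Fix $\sigma\in(0,1)$. Under a reference probability $\mathbb P_0$, let $(J_i)_{i\ge1}$ be a Poisson process on $(0,\infty)$ with intensity $\sigma x^{-1-\sigma}dx/\Gamma(1-\sigma)$. The sum $T=\sum_{i\ge1}J_i$ has the positive $\sigma$-stable density $f$, which is continuous and strictly positive. As $t\to\infty$, $t^{1+\sigma}f(t)$ has a positive finite limit, and as $t\to0$

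$$f(t)\sim C_\sigma\,t^{-\frac{2-\sigma}{2-2\sigma}}\exp\{-(1-\sigma)(\sigma/t)^{\sigma/(1-\sigma)}\}.\tag{1}$$

Both statements hold locally uniformly in $\sigma$, by the series and integral representations in Zolotarev (1986).

For $s>0$ put $t=s^{-1/\sigma}$, and let $\mathbb P_s$ have density

$$h_s=\frac{\sigma\,(t-T)^{-\sigma}\,\mathbb 1\{T<t\}}{\Gamma(1-\sigma)\,t f(t)}\tag{2}$$

with respect to $\mathbb P_0$. Under $\mathbb P_s$, set $J_0=t-T$ and $p_i=J_i/t$ for $i\ge0$. These are the normalized stable jumps conditioned to have total $t$, with $J_0$ a size-biased pick (Perman et al., 1992; Pitman, 2003). If the two trivial partitions are excluded, the Gibbs-type priors with discount $\sigma$ are exactly the mixtures obtained by replacing $s$ with a positive random variable $S$ (Gnedin and Pitman, 2006, Theorem 12). We write $\nu$ for the law of $S$. For $\mathrm{PD}(\sigma,\theta)$ it has density proportional to $s^{\theta/\sigma-1-1/\sigma}f(s^{-1/\sigma})$, and all its moments are finite by (1).

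Let $K_{l,n}$ be the number of species seen at least $l$ times, and let $(x)_l$ denote the rising factorial. Almost surely,

$$\frac{K_n}{n^\sigma}\to S,\qquad \frac{K_{l,n}}{K_n}\to q_l:=\frac{(1-\sigma)_{l-1}}{(l-1)!},\qquad\frac{lM_{l,n}}{K_n}\to\sigma q_l.\tag{3}$$

See Pitman (2003) and Gnedin et al. (2007).

Let $\mathcal F_n$ be generated by the first $n$ observations. As usual, the species labels carry no information about the proportions. Given a sample with $k$ species of frequencies $n_1,\dots,n_k$, the posterior law of $(S,D_n(0))$ is proportional to

$$s^k(1-y)^{n-\sigma k-1}\,\frac{f(yt)}{f(t)}\;\nu(ds)\,dy,\qquad 0<y<1,\quad t=s^{-1/\sigma}.\tag{4}$$

Independently of this pair, the proportions of the observed species divided by $1-D_n(0)$ are Dirichlet with parameters $n_i-\sigma$. Both facts follow from the joint density of these proportions in Pitman (2003).

Now fix an integer $r\ge1$, and let each of the first $r$ observations of a species be worth one. The total reward is $U_n=\sum_i\min(N_{i,n},r)$, which equals $K_n$ when $r=1$. The expected reward of the next observation is the probability of discovering a rare species,

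$$D_n=\sum_{l=0}^{r-1}D_n(l).$$

Its Good-Turing estimator is $\check D_n=Y_n/n$, where $Y_n=\sum_{l=1}^r lM_{l,n}$. Its Bayesian nonparametric estimator is $\hat D_n=\mathbb E[D_n\mid\mathcal F_n]$. For $c\in(0,1)$ define

$$\tau^*=\min\{n:D_n\le c\},\qquad\check\tau=\min\{n\ge1/c:\check D_n\le c\},\qquad\hat\tau=\min\{n\ge1/c:\hat D_n\le c\}.$$

Some minimum sample size is needed in $\check\tau$, since $Y_{r+1}=0$ with positive probability. Our choice amounts to replacing $Y_n$ by $\max(Y_n,1)$.

A stopping rule is a stopping time of $(\mathcal F_n)$ with finite mean. Its gain is $G_c(\tau)=\mathbb E[U_\tau-c\tau]$, and the price is

$$\mathcal P_c=\sup_\tau G_c(\tau)-G_c(\check\tau).$$

Summing conditional expectations gives $G_c(\tau)=\mathbb E\sum_{n<\tau}(D_n-c)$. This also holds for $\tau^*$, which is available only to an oracle who knows the proportions. Hence the regret of $\tau$ is

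$$R_c(\tau):=G_c(\tau^*)-G_c(\tau)=\mathbb E\,L(\tau),\qquad L(n)=\sum_{j<\tau^*}(D_j-c)-\sum_{j<n}(D_j-c).\tag{5}$$

Since $D_n$ is nonincreasing, $L$ is nonnegative, nonincreasing up to $\tau^*$ and nondecreasing afterwards. Lemma 2 shows that $\tau^*$, $\check\tau$ and $\hat\tau$ have finite means under our assumptions. Therefore $\mathcal P_c=R_c(\check\tau)-\inf_\tau R_c(\tau)$.

## 3 Regrets via estimation errors

To cover known and unknown discounts together, we make the following assumption throughout this section.

**(A)** The discount $\sigma$ is random or constant, with values in a compact subinterval of $(0,1)$. The diversity $S$ is positive and has finite moments of all orders. Given $\sigma$ and $S=s$, the proportions have law $\mathbb P_s$.

Positive constants $C$ and $\kappa$ depend only on $r$ and on that subinterval. Put

$$a=\sigma\sum_{l=1}^rq_l=\frac{\sigma(r-\sigma)q_r}{1-\sigma},\qquad\lambda_n=aSn^\sigma,\qquad\mu=(aS)^{\frac1{1-\sigma}}c^{-\frac{\sigma}{1-\sigma}}.$$

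Then $\lambda_n=\mu^{1-\sigma}(cn)^\sigma$, so the curves $\lambda_n$ and $cn$ cross at height $\mu$. We measure the distance from the crossing by

$$x_n=2(\sqrt{cn}-\sqrt\mu),\qquad H_n=\sqrt{\lambda_n}-\sqrt{cn}.$$

Since $\lambda_n$ lies between $\mu$ and $cn$, both $|H_n|$ and $|\sqrt{\lambda_n}-\sqrt\mu|$ are at most $|x_n|/2$. Conversely,

$$|x_n|\le C(1+|H_n|)^{1/(1-\sigma)}\qquad\text{for }n\ge1/c.\tag{6}$$

Indeed, let $v=cn/\mu$. If $v\ge1/2$, then $|v^{1/2}-1|\le C|v^{1/2}-v^{\sigma/2}|$, so $|x_n|\le C|H_n|$. If $v<1/2$, then $H_n\ge\kappa\sqrt{\lambda_n}\ge\kappa\mu^{(1-\sigma)/2}$ while $|x_n|\le2\sqrt\mu$.

A family of random variables indexed by $c$ has *bounded moments* if each of its absolute moments is bounded over $c\in(0,1)$. A statement holds *uniformly on windows* if, for every fixed $A$, it holds uniformly over $\{n:|x_n|\le A\}$ as $c\to0$. Almost surely $\mu\to\infty$, and $cn\sim aK_n\sim\mu$ uniformly on windows.

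**Lemma 1.** *Under (A) there is $W=W_c\ge1$ with bounded moments such that, for $Q_n$ equal to any of $aK_n$, $Y_n$ and $nD_n$,*

$$|\sqrt{Q_n}-\sqrt{\lambda_n}|\le W(1+|H_n|)^{1/2}\qquad\text{for all }n\ge1/c.\tag{7}$$

*Proof of Lemma 1.* Fix $\sigma$ and $S=s$, and hence $\mu$. Let $\pi_0,\pi_1,\dots$ be independent unit rate Poisson processes, independent of the jumps. Let $g_i$ be the $r$-th point of $\pi_i$, and put $N_i(u)=\pi_i(J_iu)$. With all sums over $i\ge1$, define

$$K(u)=\sum\mathbb 1\{N_i(u)\ge1\},\qquad Y(u)=\sum N_i(u)\mathbb 1\{N_i(u)\le r\},$$

$$V(u)=u\sum J_i\mathbb 1\{N_i(u)<r\},\qquad U(u)=\sum\min(N_i(u),r).$$

Under $\mathbb P_0$ these are sums over a marked Poisson process. By Campbell's formula, $aK(u)$, $Y(u)$, $V(u)$ and $\sigma U(u)$ all have mean $au^\sigma$.

We first bound their deviations under $\mathbb P_0$. Let $u_j=j^{2/\sigma}$ for $j\ge0$. For $u\in[u_j,u_{j+1}]$ we have $aK(u_j)\le aK(u)\le aK(u_{j+1})$ and

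$$\sum N_i(u_j)\mathbb 1\{N_i(u_{j+1})\le r\}\le Y(u)\le Y(u_j)+U(u_{j+1})-U(u_j),$$

$$\frac{u_j}{u_{j+1}}V(u_{j+1})\le V(u)\le\frac{u_{j+1}}{u_j}V(u_j).$$

For $j=0$, replace the last upper bound by $\sum\min(J_i,g_i)$.

Each of the six bounds is a sum $\Phi=\sum\varphi_i$ of nonnegative marks, with

$$\mathbb E_0\Phi=aj^2+O(j+1),\qquad \mathbb E_0\sum\varphi_i^2e^{\kappa\varphi_i}\le C(j+1)^2.$$

For $K$ and $Y$ the second estimate holds because the marks are bounded. For $V$ it follows by scaling and the exponential tail of $g_i$. The exponential formula for Poisson sums then gives the Bernstein bound

$$\mathbb P_0\big(|\Phi-\mathbb E_0\Phi|>w(j+1)+w^2\big)\le2e^{-\kappa w^2}.$$

Outside this event, $|\sqrt\Phi-\sqrt a\,j|\le C(1+w)$. Put $\epsilon=(1-\sigma)/2$ and

$$W_0=\sup_{u>0}\;\max_{Q\in\{aK,Y,V\}}\frac{|\sqrt{Q(u)}-\sqrt{au^\sigma}|}{(1+|\sqrt{au^\sigma}-\sqrt\mu|)^{\epsilon}}.$$

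For $w\ge1$, a union bound gives, uniformly in $\mu$,

$$\mathbb P_0(W_0>w)\le C\sum_j\exp\{-\kappa w^2(1+|\sqrt a\,j-\sqrt\mu|)^{2\epsilon}\}\le Ce^{-\kappa w^2}.$$

We next pass to $\mathbb P_s$. Choose $\gamma>1$ with $\gamma\sigma<1$ on the whole range of $\sigma$. Splitting at $T=t/2$ and using the boundedness of $xf(x)$ gives $\mathbb E_0[(t-T)^{-\sigma\gamma};T<t]\le Ct^{-\sigma\gamma}$. By (2) and the asymptotics of $f$,

$$\|h_s\|_{L^\gamma(\mathbb P_0)}\le\frac{C}{t^{1+\sigma}f(t)}\le\exp\{C(1+s^{1/(1-\sigma)})\}.$$

Hölder's inequality yields $\mathbb P_s(W_0>w)\le\exp\{C(1+s^{1/(1-\sigma)})-\kappa w^2\}$. Hence every moment of $W_0$ under $\mathbb P_s$ is bounded by a polynomial in $s$, uniformly in $c$.

Finally we return to discrete samples. Under $\mathbb P_s$ the superposition of $N_0,N_1,\dots$ has rate $t$, and its successive labels form a sample from $(p_i)$. Its $n$-th point is $u=\Gamma_n/t$, where $\Gamma_n$ is a sum of $n$ independent standard exponentials. At that time $K_n$, $Y_n$ and $\Gamma_nD_n$ differ from $K(u)$, $Y(u)$ and $V(u)$ by at most $1$, $r$ and $g_0$ respectively. The variable

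$$\Xi=\sup_n n^{\sigma/2}\big|\sqrt{\Gamma_n/n}-1\big|$$

has all moments, because $\mathbb E\,\Xi^k\le\sum_nn^{-k(1-\sigma)/2}\,\mathbb E|\sqrt{\Gamma_n}-\sqrt n|^k<\infty$ for large $k$. Moreover $|\sqrt{au^\sigma}-\sqrt{\lambda_n}|\le\sqrt{as}\,\Xi$. Thus $\sqrt{aK_n}$, $\sqrt{Y_n}$ and $\sqrt{\Gamma_nD_n}$ are all within $W_1(1+|x_n|)^\epsilon$ of $\sqrt{\lambda_n}$, where

$$W_1=C(1+W_0)(1+\sqrt s\,\Xi)+\sqrt{g_0}.$$

It remains to replace $\Gamma_n$ by $n$. We have $|\sqrt{nD_n}-\sqrt{\Gamma_nD_n}|\le\Xi n^{-\sigma/2}\sqrt{nD_n}$. If $\Xi n^{-\sigma/2}\le1/2$, then $\sqrt{nD_n}\le2\sqrt{\Gamma_nD_n}$, and the difference is at most $2\sqrt{as}\,\Xi+W_1(1+|x_n|)^\epsilon$. Otherwise $\sqrt n<(2\Xi)^{1/\sigma}$, and the difference is at most $\Xi(2\Xi)^{1/\sigma}$. Now apply (6) and integrate over $(\sigma,S)$. $\square$

The next lemma controls all three stopping times. It needs no explicit formula for $\hat D_n$, because the Good-Turing estimator provides an observable proxy for $H_n$.

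**Lemma 2.** *Assume (A).*

*i) For $\tau\in\{\tau^*,\check\tau,\hat\tau\}$, the variables $x_\tau$ and $L(\tau)$ have bounded moments. In particular $\mathbb E\tau<\infty$.*

*ii) Let $e_n=|\sqrt{nD_n}-\sqrt{Y_n}|+|\sqrt{aK_n}-\sqrt{\lambda_n}|$. For every $k\ge1$, $\mathbb E[e_n^k\mid\mathcal F_n]=O_P(1)$ uniformly on windows.*

*Proof of Lemma 2.* Let $n\ge1/c$ and put $\check H_n=\sqrt{Y_n}-\sqrt{cn}$, which is $\mathcal F_n$-measurable. By (7),

$$1+|H_n|\le3W^2(1+|\check H_n|),\qquad1+|\check H_n|\le2W(1+|H_n|).$$

Hence $e_n\le6W^2(1+|\check H_n|)^{1/2}$, and

$$\mathbb E[e_n^k\mid\mathcal F_n]^{1/k}\le6(1+|\check H_n|)^{1/2}\sup_j\mathbb E[W^{2k}\mid\mathcal F_j]^{1/k}\le W'(1+|H_n|)^{1/2}.$$

Here $W'$ has bounded moments by Doob's inequality. This proves ii).

Since $\sqrt{n\hat D_n}$ is the conditional $L^2$ norm of $\sqrt{nD_n}$, we have $|\sqrt{n\hat D_n}-\sqrt{Y_n}|\le\mathbb E[e_n^2\mid\mathcal F_n]^{1/2}$. After enlarging $W$, inequality (7) therefore holds for $Q_n=n\hat D_n$ as well.

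Let $n_0=\lceil1/c\rceil$. Each of $\max(\tau^*,n_0)$, $\check\tau$ and $\hat\tau$ has the form $\tau=\min\{n\ge n_0:Q_n\le cn\}$ with $Q_n$ satisfying (7). At such a time, $H_\tau\le W(1+|H_\tau|)^{1/2}$. If $\tau>n_0$, then also $-H_{\tau-1}\le W(1+|H_{\tau-1}|)^{1/2}$ and $H_\tau\ge H_{\tau-1}-1$. If $\tau=n_0$, then $H_\tau\ge-\sqrt2$.

In both cases $|H_\tau|\le CW^2$, so $x_\tau$ has bounded moments by (6). The same is true of $x_{\tau^*}$, since $cn_0\le2$. The means are finite because $c\tau=(\sqrt\mu+x_\tau/2)^2$.

Finally, put $d_1=|\sqrt{cn}-\sqrt{c\tau^*}|$ and $d_2=|\sqrt{nD_n}-\sqrt{cn}|$. For $cn\ge1$, the monotonicity of $D_n$ gives

$$L(n)\le|n-\tau^*|\,|D_n-c|\le d_1(2+d_1)\,d_2(2+d_2).$$

At $n=\check\tau$ and at $n=\hat\tau$, both $d_1$ and $d_2$ have bounded moments. $\square$

We now describe what happens inside a window. Normal limits like those in part i) below are known for the Good-Turing error in a fixed population (Esty, 1983), and for $K_n$ under $\mathrm{PD}(\sigma,\theta)$ (Bercu and Favaro, 2024). We need them for every value of the diversity.

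**Lemma 3.** *Assume (A) and let $n_c=\lceil\mu/c\rceil$. Conditionally on any value of $(\sigma,S)$, the following hold as $c\to0$.*

*i) At $n=n_c$, $(K_n-Sn^\sigma)/\sqrt{Sn^\sigma}$ converges in law to $\mathcal N(0,1)$, and $(nD_n-Y_n)/\sqrt\mu$ converges in law to $\mathcal N(0,2-\sigma)$.*

*ii) For $Q_n$ as in Lemma 1, $(Q_n-\lambda_n)/\sqrt\mu$ differs from its value at $n_c$ by $o_P(1)$, uniformly on windows.*

*iii) Uniformly on windows,*

$$L(n)=\frac{(nD_n-cn)^2}{2(1-\sigma)\mu}+o_P(1).\tag{8}$$

*Proof of Lemma 3.* Almost surely $\Gamma_n/n-1=o(n^{-\sigma/2})$, and the contribution of $J_0$ is bounded. It therefore suffices to prove i) and ii) for $K(u)$, $Y(u)$ and $V(u)$ near $u_c=(\mu/a)^{1/\sigma}$.

Let $N$ be Poisson with mean $x$, and put $F(x)=\mathbb P(N<r)$. The variable $x\mathbb 1\{N<r\}-N\mathbb 1\{N\le r\}$ has mean zero and second moment $xF(x)-x^2F'(x)$. Campbell's formula and an integration by parts give

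$$\mathrm{Var}_0\big(V(u)-Y(u)\big)=au^\sigma+(1-\sigma)au^\sigma .$$

By scaling, $V(u)-Y(u)$ has under $\mathbb P_0$ the law of a fixed centered Lévy process at time $u^\sigma$. Also, $K(u)$ is Poisson with mean $u^\sigma$. This proves i) under $\mathbb P_0$.

For any $\varepsilon>0$, the finitely many jumps larger than $\varepsilon$ make contributions that are bounded in $u$, and they are independent of the other jumps. The limits thus persist under any density that depends only on the jumps larger than $\varepsilon$. By martingale convergence, such densities approximate $h_s$ in $L^1(\mathbb P_0)$. This proves i).

The processes $K(u)$, $U(u)$, $U(u)-Y(u)$ and $u_cV(u)/u$ are monotone. By scaling and dominated convergence, the $\mathbb P_0$-variance of the increment of each between $u_c$ and $u_c(1+h)$ is $u_c^\sigma$ times a function of $h$ that vanishes as $h\to0$. Take $h=yu_c^{-\sigma/2}$. The increments divided by $u_c^{\sigma/2}$ then converge in probability to the limits of their means, which are linear in $y$. Monotonicity makes the convergence uniform for bounded $y$, and absolute continuity transfers it to $\mathbb P_s$. This proves ii).

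By ii) and a Taylor expansion of $\lambda_n-cn$, uniformly on windows,

$$\frac{nD_n-cn}{\sqrt\mu}=\Delta-(1-\sigma)x_n+o_P(1),\tag{9}$$

where $\Delta=(n_cD_{n_c}-\lambda_{n_c})/\sqrt\mu$ is tight by Lemma 1. Hence $x_{\tau^*}=\Delta/(1-\sigma)+o_P(1)$. On windows, both $\sqrt\mu/j$ and $x_{j+1}-x_j$ are equivalent to $c/\sqrt\mu$. So (5) is a Riemann sum, and

$$L(n)=\int_{x_n}^{x_{\tau^*}}\{\Delta-(1-\sigma)x\}\,dx+o_P(1)=\frac{\{\Delta-(1-\sigma)x_n\}^2}{2(1-\sigma)}+o_P(1).$$

This is (8). $\square$

By dominated convergence, parts ii) and iii) also hold unconditionally. We can now compute the regret of the Good-Turing rule, and reduce the Bayesian stopping problem to a posterior variance.

**Proposition 1.** *Assume (A) and put $\omega=1/\{2(1-\sigma)a\}$.*

*i) As $c\to0$, $R_c(\check\tau)\to\frac12+\mathbb E\big[\frac1{2(1-\sigma)}\big]$.*

*ii) Let $b_n$ be $\mathcal F_n$-measurable with $\sup_n|b_{n+1}-b_n|<\infty$ almost surely, and put $\zeta_n=(nD_n-b_n)/\sqrt{K_n}$. Let $\Lambda_c$ be random probability measures on $\mathbb R$ with $\sup_c\mathbb E\int v^4\Lambda_c(dv)<\infty$. Suppose that the bounded Lipschitz distance between $\Lambda_c$ and the law of $\zeta_n$ given $\mathcal F_n$ is $o_P(1)$ uniformly on windows. Then*

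$$\inf_\tau R_c(\tau)=R_c(\hat\tau)+o(1)=\mathbb E[\omega\,\mathrm{Var}(\Lambda_c)]+o(1).$$

*Proof of Proposition 1.* By Lemma 2, $x_{\check\tau}$ is tight. With probability tending to one, $\check\tau>n_0$, and then $|Y_{\check\tau}-c\check\tau|\le r+1$. By Lemma 3, $L(\check\tau)$ converges in law to $(2-\sigma)Z^2/(2-2\sigma)$, with $Z$ standard normal and independent of $\sigma$. Lemma 2 gives uniform integrability, and i) follows.

For ii), write

$$\chi_n=\frac{nD_n-cn}{\sqrt{K_n}}=\zeta_n+\beta_n,$$

where $\beta_n=(b_n-cn)/\sqrt{K_n}$ is $\mathcal F_n$-measurable. By (3), $\sigma$ is a function of the infinite sample. Hence $\omega_n=\mathbb E[\omega\mid\mathcal F_n]$ converges to $\omega$ almost surely and boundedly. Equation (8) becomes $L(n)=\omega_n\chi_n^2+o_P(1)$, uniformly on windows.

*Lower bound.* By i), it suffices to consider rules $\tau=\tau_c$ with bounded regret. For these, $L(\tau)$ is tight. By (8) and (9), $L$ is large with high probability at both edges of a wide window. Since $L$ is monotone on each side of $\tau^*$, it follows that $x_\tau$ is tight, and so is $\chi_\tau$.

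The posterior given $\mathcal F_\tau$ is the posterior given $\mathcal F_n$ evaluated at $n=\tau$. Thus the law of $\zeta_\tau$ given $\mathcal F_\tau$ is within $o_P(1)$ of $\Lambda_c$. In particular $\zeta_\tau$, and hence $\beta_\tau$, is tight. For fixed $A$,

$$\mathbb EL(\tau)\ge\mathbb E[\omega_\tau(\chi_\tau^2\wedge A)]+o(1)=\mathbb E\Big[\omega\int\{(v+\beta_\tau)^2\wedge A\}\,\Lambda_c(dv)\Big]+o(1).$$

On the event $|\beta_\tau|\le A^{1/8}$, the inequality $y^2\wedge A\ge y^2-y^4/A$ bounds the integral below by

$$\mathrm{Var}(\Lambda_c)-\frac8A\Big(\int v^4\Lambda_c(dv)+A^{1/2}\Big).$$

By the Cauchy-Schwarz inequality, the complementary event contributes at most a constant times $\mathbb P(|\beta_\tau|>A^{1/8})^{1/2}$ to $\mathbb E[\omega\mathrm{Var}(\Lambda_c)]$. Letting $c\to0$ and then $A\to\infty$ gives $R_c(\tau)\ge\mathbb E[\omega\mathrm{Var}(\Lambda_c)]+o(1)$.

*Upper bound.* Since $Y_n\le rK_n$, we have $|nD_n-Y_n|/\sqrt{K_n}\le e_n^2+2\sqrt r\,e_n$. By Lemma 2 ii), the centered fourth moment of $\zeta_n$ given $\mathcal F_n$ is $O_P(1)$ uniformly on windows. The assumed weak approximation therefore extends to means and variances. In particular, uniformly on windows,

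$$n\hat D_n-cn=b_n-cn+\sqrt{K_n}\Big(\int v\,\Lambda_c(dv)+o_P(1)\Big),$$

and the one-step increments of this sequence are $o_P(\sqrt{K_n})$.

The variable $x_{\hat\tau}$ is tight, and with probability tending to one the sequence crosses zero at $\hat\tau$. Hence $\mathbb E[\chi_{\hat\tau}\mid\mathcal F_{\hat\tau}]=o_P(1)$ and $\mathbb E[\chi_{\hat\tau}^2\mid\mathcal F_{\hat\tau}]=\mathrm{Var}(\Lambda_c)+o_P(1)$. Since $L(\hat\tau)$ has a bounded second moment,

$$\mathbb EL(\hat\tau)\le\mathbb E[\omega_{\hat\tau}(\chi_{\hat\tau}^2\wedge A)]+O(1/A)+o(1)\le\mathbb E[\omega\mathrm{Var}(\Lambda_c)]+O(1/A)+o(1).$$

Let $c\to0$ and then $A\to\infty$. $\square$

## 4 The price of Good-Turing estimators

Suppose first that $\sigma$ is known. With $Z$ standard normal and independent of $S$, define

$$\xi_c(s)=2(1-\sigma)\Big(\frac ac\Big)^{\frac\sigma{2-2\sigma}}s^{\frac1{2-2\sigma}},\qquad\delta_c=\mathbb E\big[\mathrm{Var}\big(\xi_c(S)\mid\xi_c(S)+Z\big)\big].$$

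Note that $\xi_c(S)=2(1-\sigma)\sqrt{\mu/a}$ and $0\le\delta_c\le1$.

**Theorem 1.** *Consider a Gibbs-type prior with discount $\sigma\in(0,1)$ whose diversity is positive and has finite moments of all orders. For every fixed $r\ge1$, as $c\to0$,*

$$\sup_\tau G_c(\tau)-G_c(\hat\tau)\to0\qquad\text{and}\qquad\mathcal P_c=\frac12+\frac{\sigma(1-\delta_c)}{2(r-\sigma)q_r}+o(1).$$

*Proof of Theorem 1.* Put

$$B_n(\alpha)=\alpha K_{r,n}+\sum_{l=1}^{r-1}lM_{l,n}.$$

We verify the hypothesis of Proposition 1 ii) with $b_n=B_n(\sigma)$. This sequence has bounded increments, and $b_n/K_n\to a$ by (3).

We begin with the local form of the posterior. Write $k=K_n$, so that almost surely $k\to\infty$ and $k/n^\sigma\to S$. In (4), introduce coordinates $z=z_n(s)$ and $w$ by

$$s=\frac k{n^\sigma}e^{z/\sqrt k},\qquad y=\frac{\sigma k}ne^{w/\sqrt k}.$$

Let $\psi_n(z,w)$ be the resulting density with respect to $\nu(ds)\,dw$, normalized by $\psi_n(0,0)=1$.

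For bounded $z$, the variable $t$ stays bounded and $f(t)$ is asymptotically constant. The factor $f(yt)$ is then within constant multiples of the right side of (1) at $yt$, for all $y\in(0,1)$, and is equivalent to it for bounded $w$. After these two substitutions, $\log\psi_n$ becomes

$$\sqrt k\,z+(n-\sigma k-1)\log\Big\{1-\frac{\sigma k(e^{w/\sqrt k}-1)}{n-\sigma k}\Big\}-(1-\sigma)k\Big\{e^{\frac{z-\sigma w}{(1-\sigma)\sqrt k}}-1\Big\}$$

plus a linear term with coefficients $O(k^{-1/2})$. This function is concave in $(z,w)$. Its terms of order $\sqrt k$ cancel, and since $k/n\to0$ it converges pointwise to

$$-\frac{\sigma w^2}2-\frac{(z-\sigma w)^2}{2(1-\sigma)}=-\frac{z^2}2-\frac{\sigma(w-z)^2}{2(1-\sigma)}.$$

Concavity gives locally uniform convergence and a common exponential envelope. So $\psi_n$ converges in $L^1(dw)$, uniformly for bounded $z$. Two conclusions follow, both uniform for bounded $z$:

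(a) the posterior density of $S$ with respect to $\nu$ is proportional to $(1+o(1))e^{-z^2/2}$;

(b) given $\mathcal F_n$ and $S=s$, the law of $w$ approaches $\mathcal N(z,(1-\sigma)/\sigma)$.

Next, $D_n=y+(1-y)X$, where $X$ is an independent $\mathrm{Beta}(b_n-\sigma k,\,n-b_n)$ variable, equal to zero if $r=1$. For bounded $w$ we have $(ny-\sigma k)/\sqrt k=\sigma w+o(1)$. Also, $\{n(1-y)X-(b_n-\sigma k)\}/\sqrt k$ is asymptotically $\mathcal N(0,a-\sigma)$ and independent of $w$. Combining these with (b), uniformly for bounded $z$:

(c) given $\mathcal F_n$ and $S=s$, the law of $\zeta_n$ approaches $\mathcal N(\sigma z,\,a-\sigma^2)$.

We now compare the posterior of $S$ with the one obtained from a Gaussian observation. By Lemma 3 i), $-z_{n_c}(S)$ is asymptotically standard normal given any value of $S$. A conditional quantile coupling, on an enlarged space, provides a standard normal $Z_c$, independent of $S$, with $z_{n_c}(S)=-Z_c+o_P(1)$. By Lemma 3 ii), $z_n(S)=-Z_c+o_P(1)$ uniformly on windows. Put $\eta=\xi_c(S)+Z_c$. We have

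$$z_n(s)-z_n(S)=\sqrt k\,\log\frac sS,\qquad\xi_c(s)-\xi_c(S)=2(1-\sigma)\sqrt{\frac\mu a}\Big\{\Big(\frac sS\Big)^{\frac1{2-2\sigma}}-1\Big\}.$$

Since $k\sim\mu/a$ on windows,

$$z_n(s)=\xi_c(s)-\eta+o_P(1),\tag{10}$$

uniformly on windows and over the $s$ for which either $z_n(s)$ or $\xi_c(s)-\eta$ is bounded.

Let $\bar\nu$ be the law of $S$ given $\eta$. It is proportional to $e^{-(\xi_c(s)-\eta)^2/2}\nu(ds)$. By (a) and (10), on the set $E_A=\{s:|\xi_c(s)-\eta|\le A\}$, the densities of $\bar\nu$ and of the law of $S$ given $\mathcal F_n$ are proportional up to a factor $1+o_P(1)$.

Both laws give small mass to the complement of $E_A$, with high probability, when $A$ is large. For $\bar\nu$, the expected mass is $\mathbb P(|Z_c|>A)$. For the posterior, the claim follows uniformly on windows from (10) and Lemma 2 ii), because $\sqrt{sn^\sigma}-\sqrt k=\sqrt k\,(e^{z/(2\sqrt k)}-1)$. The total variation distance between the two laws is therefore $o_P(1)$ uniformly on windows. This step uses no regularity of $\nu$.

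Together with (c) and (10), this gives the approximation required in Proposition 1 ii), with

$$\Lambda_c=\int\mathcal N\big(\sigma(\xi_c(s)-\eta),\;a-\sigma^2\big)\,\bar\nu(ds).$$

The fourth moment condition holds since $\mathbb E\int(\xi_c(s)-\eta)^4\bar\nu(ds)=\mathbb EZ_c^4=3$. Moreover $\mathbb E\,\mathrm{Var}(\Lambda_c)=a-\sigma^2+\sigma^2\delta_c$. Hence

$$\inf_\tau R_c(\tau)=R_c(\hat\tau)+o(1)=\frac1{2(1-\sigma)}-\frac{\sigma^2(1-\delta_c)}{2(1-\sigma)a}+o(1).$$

Subtract this from Proposition 1 i) and use $(1-\sigma)a=\sigma(r-\sigma)q_r$. $\square$

To evaluate $\delta_c$ we use a theorem of Wu and Verdú (2011). If the law of $X$ is a mixture of a discrete law, with weight $\rho$, and an absolutely continuous law, then $\mathbb E[\mathrm{Var}(bX\mid bX+Z)]\to1-\rho$ as $b\to\infty$.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

*i) If $S$ has a density, then $\mathcal P_c\to1/2$ for every $r$. This includes $\mathrm{PD}(\sigma,\theta)$ for all $\sigma\in(0,1)$ and $\theta>-\sigma$.*

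*ii) If $\nu$ has no singular continuous part and its atoms have total mass $\rho$, then*

$$\mathcal P_c\to\frac12+\frac{\sigma\rho}{2(r-\sigma)q_r}.$$

*iii) There is a law $\nu$ on $[1,2]$ for which $\liminf\mathcal P_c=\frac12$ and $\limsup\mathcal P_c=\frac12+\frac\sigma{2(r-\sigma)q_r}$.*

*Proof of Corollary 1.* For i) and ii), apply the theorem just quoted to $X=S^{1/(2-2\sigma)}$.

For iii), note that for fixed $c$ the map $\nu\mapsto\delta_c$ is weakly continuous on the compact space of laws on $[1,2]$. This follows from Bayes' formula and dominated convergence. For each integer $m\ge 2$, the set of $\nu$ with $\delta_c<1/m$ for some $c<1/m$ is therefore open, and it is dense because it contains the discrete laws. Likewise, the set of $\nu$ with $\delta_c>1-1/m$ for some $c<1/m$ is open, and it is dense because it contains the laws with a density. By Baire's theorem, some $\nu$ belongs to all these sets. $\square$

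The value $1/2$ comes from a cancellation. In units of $\mu$, the limiting variance of the error in estimating $nD_n$ is $2-\sigma$ for the Good-Turing estimator. When $S$ has a density, it is $1$ for the Bayesian estimator. The difference $1-\sigma$ is also the slope in (9), so $\sigma$ disappears from the price. Parts ii) and iii) show that the first order invariance over Gibbs-type priors in Theorem 2 of Favaro et al. (2016) does not extend to the price.

In applications $(\sigma,\theta)$ is learned from the sample, and the next theorem shows that this reduces the price. Its proof contains a normal approximation to the posterior of $\sigma$. Closely related results are due to Franssen and van der Vaart (2022) and, for the maximum likelihood estimator, to Koriyama et al. (2022).

**Theorem 2.** *Given $(\sigma,\theta)$, let the proportions be $\mathrm{PD}(\sigma,\theta)$. Let $\sigma$ have a positive continuous density on $[\sigma_1,\sigma_2]\subset(0,1)$. Let $\theta$ be independent of $\sigma$, with values in a compact subset of $(-\sigma_1,\infty)$. For every fixed $r\ge1$, as $c\to0$,*

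$$\sup_\tau G_c(\tau)-G_c(\hat\tau)\to0\qquad\text{and}\qquad\mathcal P_c\to\frac12-\frac12\,\mathbb E\Big[\frac{q_r\sin(\pi\sigma)}{\pi(r-\sigma)}\Big].$$

*Proof of Theorem 2.* The moments of $S$ given $(\sigma,\theta)$ are continuous in the parameters, so (A) holds. By the Ewens-Pitman sampling formula (Pitman, 2006), the posterior density of the discount at $\alpha$, given $\theta$, is proportional to the prior density times

$$e^{\ell_n(\alpha)}\cdot\alpha^{-1}\prod_{i=1}^{K_n-1}(i+\theta/\alpha),\qquad\ell_n(\alpha)=K_n\log\alpha+\sum_{l\ge1}K_{l+1,n}\log(l-\alpha).$$

The logarithm of the factor multiplying $e^{\ell_n(\alpha)}$ has derivative $O(\log K_n)$ in $\alpha$, uniformly in $\theta$.

Let $\tilde\sigma_n$ maximize $\ell_n$ on $[\sigma_1,\sigma_2]$. Since $-\ell_n''\ge K_n$, the posterior concentrates around $\tilde\sigma_n$. It also concentrates around $\sigma$ almost surely, by martingale convergence, because $\sigma$ is a function of the infinite sample. Hence $\tilde\sigma_n\to\sigma$, and $\tilde\sigma_n$ is eventually an interior point.

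By (3) and dominated convergence, as $n\to\infty$ and $\alpha\to\sigma$, the ratio $-\ell_n''(\alpha)/K_n$ tends to

$$I=\frac1{\sigma^2}+\sum_{l\ge1}\frac{q_{l+1}}{(l-\sigma)^2}=\frac1\sigma\sum_{l\ge1}\frac{q_l}{l-\sigma}=\frac1\sigma\int_0^1x^{-\sigma}(1-x)^{\sigma-1}dx=\frac\pi{\sigma\sin(\pi\sigma)}.\tag{11}$$

Here we used $q_{l+1}=q_l(l-\sigma)/l$, $\sum_lq_l/l=1/\sigma$ and $\sum_lq_lx^{l-1}=(1-x)^{\sigma-1}$. The bound $-\ell_n''\ge K_n$ supplies a Gaussian envelope. So, almost surely and uniformly in $\theta$, the posterior law of $\sqrt{K_n}(\alpha-\tilde\sigma_n)$ converges to $\mathcal N(0,1/I)$.

Take $b_n=B_n(\tilde\sigma_n)$. One more observation changes $\ell_n'$ by a bounded amount, so $|\tilde\sigma_{n+1}-\tilde\sigma_n|\le C/K_n$. Thus $b_n$ has bounded increments.

Given the sample and the parameters $(\alpha,\theta)$, the variable $D_n$ is $\mathrm{Beta}(\theta+B_n(\alpha),\,n-B_n(\alpha))$ (Pitman, 1996). Moreover

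$$\zeta_n=\frac{nD_n-B_n(\alpha)}{\sqrt{K_n}}+\frac{K_{r,n}}{K_n}\sqrt{K_n}\,(\alpha-\tilde\sigma_n).$$

Given the parameters, the first term is asymptotically $\mathcal N(0,a)$, uniformly in $\theta$ and for $\alpha-\tilde\sigma_n=O(K_n^{-1/2})$. Hence the law of $\zeta_n$ given $\mathcal F_n$ converges almost surely to $\Lambda=\mathcal N(0,\,a+q_r^2/I)$.

Proposition 1 applies with $\Lambda_c=\Lambda$. It gives the first claim, and $\mathcal P_c\to\frac12-\mathbb E[\omega q_r^2/I]$. Since $\omega=1/\{2\sigma(r-\sigma)q_r\}$, this is the stated limit. $\square$

Theorem 2 has a simple reading. Whenever $K_{r,n}>0$ we have $Y_n=B_n(rM_{r,n}/K_{r,n})$. So the Good-Turing estimator is exactly the $\mathrm{PD}(\alpha,0)$ estimator with $\alpha$ replaced by $rM_{r,n}/K_{r,n}$, a ratio known to estimate the tail index (Ben-Hamou et al., 2017). This ratio accounts for only the $r$-th term of the information $I=\sigma^{-1}\sum_lq_l/(l-\sigma)$ in (11). The limiting price is one half times the expected fraction of $I$ left unused.

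## 5 Illustrations

Table 1 evaluates the constants for $r=1$ at the discounts that Favaro et al. (2016) fitted to five cDNA libraries. The third column is the limiting regret of the Good-Turing rule against the oracle. The last three columns are its limiting price against Bayesian experimenters with decreasing prior knowledge. The final column is the function of $\sigma$ that is averaged in Theorem 2.

Table 1: Limiting regret and price of the Good-Turing rule, in species.

| Library | $\sigma$ | Regret | Price: $\sigma$ and $S$ known | Price: $\mathrm{PD}(\sigma,\theta)$ | Price: $\sigma$ unknown |
|---|---|---|---|---|---|
| Tomato flowers | 0.612 | 1.79 | 1.29 | 0.5 | 0.115 |
| *Mastigamoeba* non-normalized | 0.770 | 2.67 | 2.17 | 0.5 | 0.042 |
| *Mastigamoeba* normalized | 0.700 | 2.17 | 1.67 | 0.5 | 0.071 |
| *Naegleria* aerobic | 0.670 | 2.02 | 1.52 | 0.5 | 0.085 |
| *Naegleria* anaerobic | 0.660 | 1.97 | 1.47 | 0.5 | 0.090 |

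For discounts in this range, a fully Bayesian experimenter whose model is correct gains, in the limit, less than one eighth of a gene over one who counts singletons. These values are limits as $c\to0$, and we have not obtained a rate of convergence. Our arguments also do not cover the Dirichlet case $\sigma=0$, where the number of singletons stays bounded in probability.
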